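# Bounds on the charge distribution of a non-interacting quantum impurity, uniform in bath size and hybridization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the zero-temperature charge $n$ of a non-interacting spinless level, placed at the Fermi energy and hybridized with strength $V$ to one orbital of a random bath. Debertolis and Florens fitted its distribution with a surmise computed from a single bath level. For a bath in the Gaussian Orthogonal Ensemble (GOE), we prove that the true density lies between constant multiples of two such surmises, with constants independent of the bath size, of $V$ and of $n$. We also prove a lower bound on the charge fluctuations in an arbitrary finite real bath. If the matrix elements of the contact orbital carry independent Gaussian noise of strength $\sigma$, and the ground state is non-degenerate, the density is at most a universal constant times $(V/\sigma)[n(1-n)]^{-3/2}$. This envelope is optimal up to the constant, and it fails if only on-site energies are random. The proofs rest on an exact identity: the charge is the probability that a Lévy process built from the bath is positive at an exponential time.

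## I. Introduction

The charge of a small quantum dot is a sensitive probe of the reservoir to which it is attached. When the reservoir is chaotic, the charge varies from sample to sample, and its statistics involve both energy levels and wave functions.

Debertolis and Florens [1] studied this problem for a single level coupled to an $N\times N$ GOE matrix. They observed a crossover from a bimodal charge distribution with a $(-3/2)$ power law to a Gaussian one. Their data at $N=300$ are well fitted by the $N=1$ solution with an adjustable width $s$:

$$
P_s(n)=\frac{V}{\sqrt{8\pi}\,s}\,[n(1-n)]^{-3/2}\exp\left[-\frac{2V^2}{s^2}\frac{(n-\frac12)^2}{n(1-n)}\right].\tag{1}
$$

For $N>1$ the support for this surmise is numerical, apart from a saddle-point calculation near $n=1/2$ when $V$ is comparable to the bandwidth.

Related works treat the level and wave function statistics of the mesoscopic Anderson box [2] and the coupling coefficients of a doorway state [3]. Gaussian fluctuations of matrix elements of functions of Wigner matrices [4], and large deviations of spectral measures [5], are known as $N\to\infty$ with couplings on the scale of the bandwidth. These results do not control the charge density across the crossover.

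The closest uniform estimate that we know is due to Aizenman, Peled, Schenker, Shamis and Sodin [6]. They bound the inverse of an arbitrary matrix plus GOE noise, applied to a fixed vector, by reducing it to quadratic forms in one row. We follow them in using the noise of a single row and in treating a few leading coordinates separately. The charge does not reduce to quadratic forms, so the rest of the argument is different.

Here we ask how far the charge distribution can depart from Eq. (1). We show that no choice of bath can exceed its power-law factor by more than a constant, provided the whole contact row is noisy. For the GOE, we show that an exact solution could improve on the surmise only by bounded factors in the prefactor and in the exponent.

## II. Summary of results

We set the impurity energy and the temperature to zero, as in the surmise of Ref. [1]. The one-body Hamiltonian and its bath block are

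$$
H=\begin{pmatrix}0&V&0\\V&b&w^T\\0&w&B\end{pmatrix},\qquad G=\begin{pmatrix}b&w^T\\w&B\end{pmatrix}.
$$

The first two orbitals are the impurity $d$ and the contact $c$. Here $V>0$, $(b,w)\in\mathbb R^N$, and $B$ is real symmetric of size $M=N-1$.

We always assume that $B$ is invertible. Since $\det H=-V^2\det B$, this says that the ground state is non-degenerate. The charge $n=\langle d|\Theta(-H)|d\rangle\in(0,1)$ is then an analytic function of the *contact row* $(b,w)$.

The natural variable is

$$
X=V\frac{2n-1}{\sqrt{n(1-n)}},\qquad \frac{dX}{dn}=\frac V2[n(1-n)]^{-3/2}.\tag{2}
$$

For $N=1$ one has $X=b$, and Eq. (1) says that $X$ is a centered Gaussian of variance $s^2$. We write $P(n)$ and $p(x)$ for the densities of $n$ and $X$. Inequalities between densities hold almost everywhere. In estimates, $c$ and $C$ are positive absolute constants that may change from line to line.

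After introducing the Lévy process in Sec. III, we show in Sec. IV that the two-site model is extremal in every sample.

**Theorem 1.** *For every invertible $B$, every contact row and every $V>0$,*

$$
0<\partial_bX\le1\le|\nabla_{(b,w)}X|.
$$

*The last two inequalities are equalities for $N=1$.*

A large gradient does not by itself bound a density in high dimension. In Sec. V we obtain such a bound from the finer structure of the gradient.

**Theorem 2.** *Let $B$ be invertible, and let $(b,w)$ be Gaussian with arbitrary mean and covariance $\sigma^2I$. Then $p(x)\le C/\sigma$ for every $N$ and $V$. Equivalently,*

$$
P(n)\le C\,\frac V\sigma\,[n(1-n)]^{-3/2}.\tag{3}
$$

By conditioning, $B$ and the mean may be random if they are independent of the noise. This covers any real symmetric bath Hamiltonian plus a GOE matrix. In all these cases,

$$
\operatorname{Var}X\ge c\sigma^2,\qquad \mathbb E\,(n-\tfrac12)^2\ge\frac{c\,\sigma^2}{\sigma^2+V^2},
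$$

where the second bound uses $(2n-1)^2=X^2/(X^2+4V^2)$.

Section VI treats the model of Ref. [1], normalized as in the joint eigenvalue law of that paper.

**Theorem 3.** *Let $G$ have density proportional to $\exp(-\operatorname{Tr}G^2/4\sigma^2)$. There are absolute constants $c,C,s_-,s_+>0$ such that, for all $N\ge1$ and $V>0$,*

$$
c\,P_{s_-\sigma}(n)\le P(n)\le C\,P_{s_+\sigma}(n),\qquad 0<n<1.\tag{4}
$$

Thus the $(-3/2)$ law holds up to constants wherever $n(1-n)\ge V^2/\sigma^2$. The variance of $n$ is of order $\sigma^2/(\sigma^2+V^2)$, so the crossover takes place at $V\sim\sigma$ for every $N$.

Section VII gives two examples that limit further improvement of Theorem 2. Two technical steps are proved in the appendices. Since $X$ is homogeneous of degree one in $H$, we set $\sigma=1$ in the proofs.

## III. Lévy process for the impurity charge

### A. Exact representation

Let $e_j$ be the eigenvalues of $B$, which we call *levels*. Let $w_j$ be the components of $w$ in the eigenbasis, and put $r_j=w_j^2$. Let $E_\gamma,\psi_\gamma$ be the eigenpairs of $H$, with weights $z_\gamma=\psi_\gamma(d)^2$. Two Schur complements give

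$$
\sum_\gamma\frac{z_\gamma E_\gamma}{E_\gamma-\omega}=\frac{V^2}{V^2-Z(\omega)},\qquad
Z(\omega)=\omega^2-b\omega+\sum_j\frac{r_j\,\omega}{e_j-\omega}.\tag{5}
$$

For a fixed sample, let $\xi_t$ be a Brownian motion with variance $2t$ and drift $b$, plus independent jumps. Level $j$ produces jumps at rate $r_j$, each distributed as $-\mathcal E/e_j$, where $\mathcal E$ is a standard exponential variable. We write $\mathsf P,\mathsf E$ for this auxiliary randomness and keep $\mathbb P,\mathbb E$ for the disorder. Then

$$
\mathsf E\exp(-\omega\xi_t)=\exp[tZ(\omega)]
$$

for imaginary $\omega$, and for real $\omega$ in the spectral gap of $B$ around zero.

Let $T$ be an independent exponential time of rate $V^2$. The right side of the identity (5) is $\mathsf E\exp(-\omega\xi_T)$. The left side is the transform of a variable equal to $-\mathcal E/E_\gamma$ with probability $z_\gamma$. The two laws coincide, so

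$$
\boxed{\,n=\mathsf P(\xi_T>0).\,}\tag{6}
$$

Such processes belong to the class introduced by Rogers [7], and their law at an exponential time is known to be a mixture of exponentials [8]. Equation (6) connects that theory to the impurity problem.

It follows that $n$ increases with $b$, decreases with $r_j$ when $e_j>0$, and increases with $r_j$ when $e_j<0$. The particle-hole transformation $(b,B)\to(-b,-B)$ reverses $\xi$ and sends $n$ to $1-n$.

### B. Response to the couplings

Use $\alpha$ for occupied states, with $A_\alpha=-E_\alpha$, and $\beta$ for empty states. Set $m_\gamma=z_\gamma|E_\gamma|/V^2$. Since $H_{dd}=0$, we have $\sum_\alpha m_\alpha=\sum_\beta m_\beta=:\kappa$.

The density of $\xi_T$ is $V^2\varphi$, where $\varphi(x)=\sum_\alpha m_\alpha\exp(-A_\alpha x)$ for $x\ge0$ and $\varphi(x)=\sum_\beta m_\beta\exp(E_\beta x)$ for $x\le0$. Its one-sided Laplace transforms are

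$$
h_+(y)=\sum_\alpha\frac{m_\alpha}{A_\alpha+y},\qquad h_-(y)=\sum_\beta\frac{m_\beta}{E_\beta+y},\qquad y\ge0.
$$

Thus $V^2h_+(0)=n$ and $V^2h_-(0)=1-n$. The functions $h_\pm(y)$ decrease with $y$, while $yh_\pm(y)$ increases. Also, $h_\pm$ decreases with $V$, because

$$
h_\pm(y)=\int_0^\infty \exp(-V^2t)\,\mathsf E\big[\exp(-y|\xi_t|);\ \pm\xi_t>0\big]\,dt.\tag{7}
$$

We abbreviate $h_j=h_{\operatorname{sgn}e_j}(|e_j|)$.

The eigenvalue equations give

$$
\psi_\gamma(c)=\frac{E_\gamma}{V}\psi_\gamma(d),\qquad (E_\gamma-e_j)\psi_\gamma(j)=w_j\psi_\gamma(c).\tag{8}
$$

Consider $u=[\Theta(-H)-n]|d\rangle$. Its components are $u_d=0$, $u_c=-V\kappa$ and $u_j=\operatorname{sgn}(e_j)Vw_jh_j$. To obtain the last formula, sum over occupied states if $e_j>0$ and over empty states if $e_j<0$. Since $|u|^2=n(1-n)$, we get the sum rule

$$
\mathcal N^2:=\kappa^2+\sum_jr_jh_j^2=\frac{n(1-n)}{V^2}.\tag{9}
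$$

Now put $\chi=\varphi*\varphi$. Direct integration gives

$$
k(y):=\int_0^\infty \exp(-yx)\chi(x)\,dx=h_+(y)^2+2\sum_\alpha\frac{m_\alpha h_-(A_\alpha)}{A_\alpha+y}.\tag{10}
$$

Differentiating the transform $1/(V^2-Z)$ of $\varphi$ shows that $\partial_b\varphi=-\chi'$ and $\partial_{r_j}\varphi(x)=\mathsf E\chi(x+\mathcal E/e_j)-\chi(x)$. Hence

$$
\partial_bn=V^2\chi(0)=2V^2\sum_{\alpha,\beta}\frac{m_\alpha m_\beta}{A_\alpha+E_\beta},\tag{11}
$$

$$
\partial_{r_j}h_+(y)=-\frac{yk(y)-e_jk(e_j)}{y-e_j}\qquad(e_j>0).\tag{12}
$$

At $y=0$ this gives $\partial_{r_j}n=-V^2k(e_j)$. By Eq. (10) and particle-hole symmetry, for every level,

$$
V^2h_j^2\le|\partial_{r_j}n|\le2h_j.\tag{13}
$$

Moreover $\partial_bn\le\kappa$, since $\varphi\le\kappa$. The sum rule then yields

$$
|\nabla_{(b,w)}n|\le4\mathcal N\le2/V.\tag{14}
$$

**Lemma 1.** *Let $\rho(y)^2=\sum_jr_jy^2/(y^2+e_j^2)$, and let $\nabla_+$ be the gradient in those $w_j$ with $e_j>0$. For $y>0$,*

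$$
h_+(y)+h_-(y)\le\frac1{V\sqrt{V^2+\rho(y)^2}},\qquad |\nabla_+\ln h_+(y)|\le\frac5V.\tag{15}
$$

*Proof.* The first bound is a concentration-function estimate in the manner of Esseen [10]. Term by term, $-\operatorname{Re}Z(is)\ge\rho(s)^2\ge\rho(y)^2s^2/(s^2+y^2)$. Parseval's identity gives

$$
h_+(y)+h_-(y)=\frac1\pi\int_{\mathbb R}\frac{y}{y^2+s^2}\operatorname{Re}\frac1{V^2-Z(is)}\,ds
\le\frac1\pi\int_{\mathbb R}\frac{y\,ds}{V^2y^2+[V^2+\rho(y)^2]s^2},
$$

and the last expression equals the stated bound.

For the second bound, insert Eq. (10) into Eq. (12):

$$
\partial_{r_j}h_+(y)=h_+(y)h_j-\Lambda[h_+(y)+h_j]-2\sum_\alpha\frac{m_\alpha A_\alpha h_-(A_\alpha)}{(A_\alpha+y)(A_\alpha+e_j)},
$$

where

$$
0\le\Lambda=\sum_\alpha\frac{m_\alpha A_\alpha}{(A_\alpha+y)(A_\alpha+e_j)}\le\min\{h_+(y),h_j\}.
$$

With the probability weights $\pi_\alpha=m_\alpha/[(A_\alpha+y)h_+(y)]$, we obtain

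$$
|\partial_{r_j}\ln h_+(y)|\le h_j+2\sum_\alpha\pi_\alpha\frac{A_\alpha h_-(A_\alpha)}{A_\alpha+e_j}.
$$

Multiply by $2|w_j|$ and take the Euclidean norm over $j$. The result is at most $2\mathcal N+4\max_\alpha h_-(A_\alpha)\rho(A_\alpha)\le5/V$. ∎

## IV. Extremal property of the two-site model

We prove Theorem 1 by moving the contact row along the unit vector $f=-u/|u|$, whose components are

$$
f_c=\kappa/\mathcal N,\qquad f_j=-\operatorname{sgn}(e_j)\,w_jh_j/\mathcal N.
$$

This is the bath orbital entangled with the impurity in the ground state.

Let $\langle\cdot\rangle$ be the average over pairs $(A_\alpha,E_\beta)$ with the product weights $z_\alpha z_\beta/[n(1-n)]$. Define

$$
\tau_+=\frac1n\Big\langle\frac E{A+E}\Big\rangle,\qquad \tau_-=\frac1{1-n}\Big\langle\frac A{A+E}\Big\rangle.
$$

Since $n\tau_++(1-n)\tau_-=1$, we have $\min\tau_\pm\le1\le\max\tau_\pm$.

At fixed $E$, the quantities $A$ and $E/(A+E)$ are oppositely monotone in $A$, so they are negatively correlated. The same holds with $A$ and $E$ exchanged. We also have $\langle A\rangle=V^2\kappa/n$ and $\langle E\rangle=V^2\kappa/(1-n)$. Equations (2) and (11) therefore give

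$$
0<\partial_bX=\frac1{V^2\mathcal N}\Big\langle\frac{AE}{A+E}\Big\rangle\le f_c\min\tau_\pm\le1.\tag{16}
$$

Next take $\delta H=|f\rangle\langle c|+|c\rangle\langle f|$. By Eq. (8),

$$
\delta H_{\alpha\beta}=-\frac{\psi_\alpha(d)\psi_\beta(d)}{V^2\mathcal N}\,[(1-n)E_\beta+nA_\alpha].
$$

First-order perturbation theory gives

$$
\delta n=-2\sum_{\alpha,\beta}\frac{\psi_\alpha(d)\psi_\beta(d)\,\delta H_{\alpha\beta}}{A_\alpha+E_\beta},
$$

and hence $\delta X=\tau_++\tau_-$. This perturbation changes $w_j$ by $f_j$ and $b$ by $2f_c$. Subtracting the extra change of $b$ and using Eq. (16), we find

$$
f\cdot\nabla X=\tau_++\tau_--f_c\,\partial_bX\ge\max\tau_\pm\ge1.\tag{17}
$$

This proves Theorem 1. ∎

## V. Power-law envelope for an arbitrary bath

We prove a refinement of Theorem 2 that will also control the tails. Label the positive levels $e_1\le e_2\le\cdots$. Let $X^*\ge X$ be the value of $X$ after setting $w_1,w_2,w_3$ to zero, as far as these levels exist. We claim that

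$$
p(x)\le C\,\mathbb P(X^*>x)^{1/2}.\tag{18}
$$

Let $\eta$ rise linearly from $0$ to $1$ on $[x,x+\delta]$ and be constant on either side. Put $F=\eta(X)$ and $Q=\mathbb P(X^*>x)^{1/2}$. Then $F$ is Lipschitz by Eq. (14), and $\|F\|_2\le\|\eta(X^*)\|_2\le Q$. By Eq. (17),

$$
\frac{\mathbb P(x<X<x+\delta)}{\delta}\le\mathbb E\,\partial_bF+\sum_j\mathbb E\,|f_j|\,|\partial_{w_j}F|.\tag{19}
$$

It suffices to bound the right side by $CQ$.

*Contact energy and leading levels.* Gaussian integration by parts gives $\mathbb E\,\partial_bF\le Q$. Since $F$ is monotone in $|w_j|$, the product $\operatorname{sgn}(w_j)\partial_{w_j}F$ has a constant sign. Integrating by parts on each half-line gives

$$
\mathbb E|\partial_{w_j}F|\le\mathbb E\big[|w_j-\mathbb Ew_j|\,F\big]+\mathbb E\big[F|_{w_j=0}\big].
$$

For the three levels nearest to zero on each side, $F|_{w_j=0}\le\eta(X^*)$. Each of these levels contributes at most $2Q$.

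*Remaining levels.* We treat the positive levels with $j\ge4$. The same argument applies to the negative ones. Put $S_l=r_1+\dots+r_l$ and $R^2=S_3$. For a sequence $g=(g_j)_{j\ge3}$, define

$$
\|g\|^2=R^2g_3^2+\sum_{j\ge4}r_jg_j^2.
$$

The gradient bound (15) degenerates as $V\to0$. The next lemma, proved in Appendix A, lets us replace $V$ by a coupling that is typically at least of order one.

**Lemma 2.** *Suppose that all $r_j>0$. Let $a_j=1/e_j$, and let $h'_j$ be the value of $h_j$ at hybridization $V'=(V^2+R^2/9)^{1/2}$. For the positive levels with $j\ge4$,*

$$
\frac{h_j}{\mathcal N}\le3\,\frac{a_j}{\|a\|}+4\,\frac{h'_j}{\|h'\|}.\tag{20}
$$

Let $g$ be either $a$ or $h'$. Consider the vector field $v_j=w_jg_j/\|g\|$ in the coordinates $j\ge4$. All the products $w_j\partial_{w_j}F$ have the same sign, so

$$
\sum_{j\ge4}\mathbb E|v_j||\partial_{w_j}F|=|\mathbb E\,v\cdot\nabla F|
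\le\|F\|_2\big(\mathbb E|v|^2+\mathbb E\|\nabla v\|_{\rm HS}^2\big)^{1/2}.\tag{21}
$$

The last step is the standard $L^2$ bound on the Gaussian divergence [11, Prop. 1.3.1].

The field $v$ consists of components of the unit vector $U/|U|$, where $U=(Rg_3,w_4g_4,\dots)$. Thus $|v|\le1$ and $\|\nabla v\|_{\rm HS}\le\|\nabla U\|_{\rm HS}/|U|$.

The sequence $a$ does not depend on the couplings, and $V'\ge R/3$ does not depend on the coordinates being varied. Lemma 1 therefore gives $|\nabla\ln g_j|\le15/R$ in both cases. Hence

$$
\|\nabla v\|_{\rm HS}\le\frac{(\sum_{j\ge4}g_j^2)^{1/2}}{\|g\|}+\frac{15}R .
$$

The sequence $g$ is non-increasing. Extending it by zero and summing by parts,

$$
\sum_{j\ge4}g_j^2=\sum_{l\ge3}(l-3)(g_l^2-g_{l+1}^2),\qquad \|g\|^2=\sum_{l\ge3}S_l\,(g_l^2-g_{l+1}^2).
$$

It follows that $\|\nabla v\|_{\rm HS}^2\le C\max_{l\ge3}l/S_l$.

For any means of the $w_j$ and any $t>1$, the chi-square Chernoff bound gives $\mathbb P(S_l<l/t)\le(\mathrm e/t)^{l/2}$. For large $t$ the sum over $l\ge3$ is $O(t^{-3/2})$, so $\mathbb E\max_{l\ge3}l/S_l\le C$.

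Thus Eq. (21) is at most $CQ$. Together with Eqs. (19) and (20), this proves Eq. (18) and Theorem 2. ∎

## VI. Surmise for the GOE at all sizes and couplings

The case $N=1$ is exact, so let $M\ge1$. Now $b$ has variance $2$, the $w_j$ are independent standard Gaussians, and $B$ is an independent GOE matrix. The density $p$ is even, and Eq. (4) is equivalent to

$$
c\exp(-Cx^2)\le p(x)\le C\exp(-cx^2).\tag{22}
$$

For $x\ge0$, let $n_x$ be the charge at which $X=-x$. It satisfies

$$
n_x=\frac12-\frac{x}{2\sqrt{x^2+4V^2}},\qquad \frac{V^2}{x^2+4V^2}\le n_x\le\frac{V^2}{x^2}.\tag{23}
$$

Let $\nu_\pm(t)$ count the levels in $\pm(0,t]$. The semicircle prediction for these counts is

$$
\bar\nu(t)=\frac1{2\pi}\int_0^t\sqrt{(4M-s^2)_+}\,ds\asymp\min(\sqrt M\,t,M),
$$

where $\asymp$ means equality up to constant factors. Appendix B derives the following statement from known results.

**Lemma 3.** *There is an absolute constant $K$ with the following property. If $D\ge1$ is the least number such that*

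$$
|\nu_\pm(t)-\bar\nu(t)|\le D+K\ln(2+\bar\nu(t))\quad\text{for all }t>0,\tag{24}
$$

*then $\mathbb E\exp D\le C$.*

### A. Upper bound

Fix $B$ and now order all levels by increasing $|e_j|$, with $S_l=r_1+\dots+r_l$ in this order. Put $\Sigma_l=\sum_{j\le l}\operatorname{sgn}e_j$. Equation (24) gives $\bar\nu(|e_l|)\le l+CD$, and then

$$
|\Sigma_l|\le CD+C\ln l.\tag{25}
$$

We first show that

$$
\big|\mathbb E[n\,|\,B]-\tfrac12\big|\le C\sqrt D/V.\tag{26}
$$

For $m\ge1$, let $l_m$ be the first index at which $\Sigma_l=m$, if there is one. Delete these positive levels. The remaining signs have non-positive partial sums. Thus the $i$th negative level is no farther from zero than the $i$th positive level.

Move the $i$th negative level to the mirror image of the $i$th positive one, and delete any surplus negative levels. This shortens or removes rightward jumps, so it lowers $n$ by Eq. (6). The resulting spectrum is symmetric and has mean charge $1/2$. The bath with only the $l_m$ deleted therefore has mean charge at least $1/2$.

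Restore the levels $l=l_m$ in increasing order. While the weight $r$ of level $l$ grows from $0$ to $r_l$, we have $\rho(e_l)^2\ge(S_{l-1}+r)/2$. By Eqs. (13) and (15), the charge changes by at most

$$
\int_0^{r_l}\frac{2\sqrt2\,dr}{V\sqrt{S_{l-1}+r}}\le\frac{4\sqrt2}{V}\frac{r_l}{\sqrt{S_l}}.
$$

Exchangeability gives $\mathbb E[r_l/\sqrt{S_l}]=l^{-1}\mathbb E\sqrt{S_l}\le l^{-1/2}$. Moreover $l_m\ge\max\{m,\exp(cm-CD)\}$ by Eq. (25), so $\sum_ml_m^{-1/2}\le C\sqrt D$. This proves one side of Eq. (26), and particle-hole symmetry gives the other.

Gaussian concentration with the Lipschitz bound (14) now yields

$$
\mathbb P\big(V|n-\tfrac12|\ge C\sqrt D+t\ \big|\ B\big)\le2\exp(-ct^2).\tag{27}
$$

Averaging with Lemma 3, we obtain for all $V,t>0$

$$
\mathbb P\big(V|n-\tfrac12|\ge t\big)\le C\exp(-ct^2).\tag{28}
$$

Suppose that $|X|\ge x$. If $x\le2V$, Eq. (23) gives $V|n-\frac12|\ge x/6$.

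If $x>2V$, it gives $\min h_\pm(0)\le1/x^2$. By Eq. (7), this inequality persists when the hybridization is raised to $\tilde V=x/2$ in the same sample. The charge $\tilde n$ at that coupling then satisfies $\tilde V|\tilde n-\frac12|\ge x/8$.

In either case Eq. (28) gives $\mathbb P(|X|\ge x)\le C\exp(-cx^2)$. Deleting three levels changes only the constants in Eq. (25), so $X^*$ obeys the same bound. Averaging Eq. (18) with Jensen's inequality proves the upper bound in Eq. (22).

### B. Lower bound

*Choice of baths.* Let $e_+>0>e_-$ be the levels nearest to zero on each side, with couplings $w_\pm$. Call $B$ regular if

$$
D\le D_0,\qquad \varepsilon\le\sqrt M\,|e_\pm|\le1/\varepsilon.
$$

For $M=1$ we require this of $e_+$ only.

For suitable absolute $D_0$ and $\varepsilon$, regular baths have probability at least $c$. For large $M$, the bounds on $D$ and the upper bounds on $|e_\pm|$ follow from Lemma 3. The lower bounds follow from the Wegner estimate, which says that an interval $I$ contains on average at most $C\sqrt M|I|$ levels [6, Theorem 1]. For the finitely many remaining $M$, the event has positive probability.

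Fix a regular $B$. All probabilities below are conditional on it. Equation (24) gives

$$
\nu_\pm(t)\le C(1+\sqrt Mt),\qquad |\nu_+(t)-\nu_-(t)|\le C\ln(2+\sqrt Mt).
$$

Integration by parts then shows that

$$
\sum_j\frac{y^2}{y^2+e_j^2}+\Big|\sum_j\frac{ye_j}{y^2+e_j^2}\Big|\le C(1+\sqrt My).\tag{29}
$$

These sums control the mean and variance of $Z(iy)$, which is a linear function of the independent variables $b,r_j$. Hence

$$
\mathbb E|Z(iy)|\le C(1+\sqrt My+y^2).\tag{30}
$$

Put $L=1+x$, with $x\ge0$. We will vary one scalar variable with the others fixed. If $X$ crosses $-x$ with slope at most $C$, the change-of-variables formula bounds its conditional density below by $c$ times the density of that variable at the crossing. We distinguish two regimes by a large absolute constant $C_0$.

*(i) Central regime, $V\ge C_0L$.* Since $\operatorname{Re}Z(iy)\le0$, Eq. (5) gives

$$
\Big(\sum_\gamma\frac{z_\gamma\,y}{|E_\gamma|+y}\Big)^2\le\sum_\gamma\frac{z_\gamma\,y^2}{E_\gamma^2+y^2}\le\frac{|Z(iy)|}{V^2}.
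$$

Therefore $V^2h_\pm(y)\ge1/8$ whenever

$$
|Z(iy)|\le V^2/64,\qquad \tfrac14\le n\le\tfrac34.\tag{31}
$$

Under these conditions, Eqs. (11) and (13), together with $(A+y)(E+y)\ge y(A+E)$, imply

$$
\partial_bn\ge2V^2y\,h_+(y)h_-(y)\ge\frac y{32V^2},\qquad -\partial_{r_j}n\ge\frac1{64V^2}\quad(0<e_j\le y).\tag{32}
$$

Choose $y$ by $\sqrt My+y^2=\delta V^2$, with $\delta$ a small absolute constant. For large $C_0$, Eq. (30) gives $|Z(iy)|\le V^2/128$ with probability at least $0.9$. We select a scalar variable $t$ as follows.

- If $y\ge\sqrt M$, then $y\asymp V$. We take $t=b$.
- If $y<\sqrt M$, then $\ell=\nu_+(y)\asymp V^2$ by Eq. (24), for large $C_0$. We take $t=(\ell-\sum_{0<e_j\le y}r_j)/\sqrt\ell$ and hold the direction of these $\ell$ couplings fixed.

In both cases $t$ is independent of the other variables and has mean $0$ and variance $2$. Its density is at least $c\exp(-Ct^2)$ for $|t|\le cV$, by Stirling's formula in the second case. We always have $|\partial_tZ(iy)|\le CV$, and Eqs. (13) and (14) give $0\le\partial_tn\le C/V$. While Eq. (31) holds, Eq. (32) also gives $\partial_tn\ge c/V$.

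By Eq. (27), the three bounds

$$
|t|\le C,\qquad |n-\tfrac12|\le C/V,\qquad |Z(iy)|\le V^2/128
$$

hold together with probability at least $1/2$. So, with probability at least $1/2$, the other variables admit a starting value of $t$ with these properties.

Since $\frac12-n_x\le x/(4V)$, moving $t$ by at most $CL$ brings the charge to $n_x$. None of these constants depends on $C_0$. We fix $C_0$ large enough that Eq. (31) and $|t|\le cV$ hold throughout the move. At the crossing $|\partial_tX|\le C$, and hence $p(-x\,|\,B)\ge c\exp(-CL^2)$.

*(ii) Remaining regime, $V<C_0L$.* Put $\theta=\varepsilon/(2\sqrt M)$. Markov's inequality applied to Eq. (6) gives

$$
n\le\frac{V^2}{V^2-Z(-\theta)},\qquad 1-n\le\frac{V^2}{V^2-Z(\theta)},\tag{33}
$$

each valid when its denominator is positive.

For $\omega=\pm\theta$ we have

$$
\frac{\omega}{e_j-\omega}=\frac{\omega e_j}{e_j^2+\theta^2}+O\Big(\frac{\theta^2}{e_j^2+\theta^2}\Big).
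$$

Consider the parts of $Z(\pm\theta)$ that do not involve $w_\pm$. By Eq. (29), their means and variances are bounded. Both parts are therefore at most $C$ in modulus with probability at least $1/2$, and we restrict to this event.

The coefficients of $w_\pm^2$ in $Z(\pm\theta)$ all have modulus at most one. The coefficient of $w_+^2$ in $Z(-\theta)$ and that of $w_-^2$ in $Z(\theta)$ are at most $-c$.

Suppose first that $M\ge2$. Require also $C_1L\le w_-\le C_1L+1$, an independent event of probability at least $c\exp(-CL^2)$. For large $C_1$, Eq. (33) gives $n>1/2$ at $w_+=0$. At $w_+=C_2L$, with $C_2$ larger still, we have $-Z(-\theta)\ge x^2+4V^2$ and thus $n<n_x$. So $X$ crosses $-x$ at some $w_+\in(0,C_2L)$.

It remains to bound the slope there. Put $s=|e_-|$. The function $Z$ is convex on $(-s,0]$, vanishes at $0$ and tends to $+\infty$ at $-s$. Hence $Z=V^2$ has exactly one root $-A_1$ in this interval. Call its weight $z_1$.

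The sum in Eq. (5) vanishes at $\omega=-s$, and this root supplies its only negative term. Thus $V^2h_-(s)\le z_1A_1/(s-A_1)$. Since $yh_-(y)$ increases,

$$
V^2h_-(A_1)\le z_1+\frac{z_1A_1}{s-A_1}\le n+\frac{V\sqrt n}{w_-}.\tag{34}
$$

The last step uses Eq. (8): the component of this eigenvector on the level $e_-$ has modulus $w_-\sqrt{z_1}A_1/[V(s-A_1)]\le1$.

At the crossing, $V/\sqrt n\le CL$ by Eq. (23). Equation (34) then gives $V^2h_-(A_1)\le Cn$. Using Eqs. (2), (9) and (10),

$$
|\partial_{w_+}X|\le\frac{n+2V^2h_-(A_1)}{n(1-n)}\le C.\tag{35}
$$

This yields $p(-x\,|\,B)\ge c\exp(-CL^2)$.

If $M=1$, require $0<b<1$ instead. Then $X=b>0$ at $w_+=0$, and Eq. (33) again gives a crossing. There is only one occupied state, so $V^2h_-(A_1)\le V^2\kappa/A_1=n$, and Eq. (35) still holds.

Averaging over regular baths completes the proof of Theorem 3. ∎

## VII. Two limiting baths

The case $N=1$ shows that Eq. (3) is optimal up to its constant. Equation (6) provides two further examples.

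*The prefactor of the surmise can be exceeded.* Take $N=2$ and $B=-\varepsilon^2$. Let $b$ have mean $-1/\varepsilon$ and let $w$ be centered, both with variance $\sigma^2$. As $\varepsilon\to0$, the leftward drift dominates the Brownian motion, and a single rightward jump dominates the drift. Thus $n$ tends to the probability of a jump before time $T$, which is $w^2/(w^2+V^2)$. The limiting density is

$$
\frac{V}{\sqrt{2\pi}\,\sigma}\;n\,[n(1-n)]^{-3/2}\exp\Big[-\frac{V^2n}{2\sigma^2(1-n)}\Big].
$$

Uniform density bounds pass to weak limits. Letting $V\to0$ and then $n\to1$ shows that the constant in Eq. (3) is at least $1/\sqrt{2\pi}$, twice the constant in Eq. (1). The extra factor $n$ also shows that the lower bound in Eq. (4) does not extend to arbitrary baths.

*On-site disorder is not enough.* Take a star with an even number $M$ of leaves, half at energy $\Omega$ and half at $-\Omega$. Fix the hoppings to be $w_j=\Omega M^{-1/4}$. Add independent centered Gaussian potentials of variance $\sigma^2$: $b$ on the contact and $\delta_j$ on the leaves. As $\Omega\to\infty$,

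$$
Z(\omega)\to(1+\sqrt M)\,\omega^2-\Big(b+M^{-1/2}\sum_j\delta_j\Big)\omega.
$$

The limiting process is a Brownian motion with drift. Rescaling it to the $N=1$ case shows that $X$ converges to a centered Gaussian of variance $2\sigma^2/(1+\sqrt M)$. For Anderson disorder on general graphs, the constant in Eq. (3) must therefore grow at least like $N^{1/4}$.

## VIII. Conclusion

For a GOE bath, the two-site surmise describes the whole charge distribution up to absolute constants in its height and width, at every size and hybridization. Its power-law factor is also an envelope for any real bath with a non-degenerate ground state and independent Gaussian noise on the contact row. This limits how much the charge fluctuations can be reduced by designing the reservoir.

We have not determined the best constants in Eqs. (3) and (4). The representation (6) uses a non-interacting level at the Fermi energy and at zero temperature. Detuning, finite temperature and interactions would require further arguments.

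## Appendix A: Proof of Lemma 2

We move a contour onto the curve where $Z$ is real. This curve is the *spine* of Kwaśnicki [9], from whom we take the method. The construction is short for rational $Z$, so we include it.

Direct expansion gives

$$
Z(\omega)=\omega\,q(\omega)-|\omega|^2\Big(1+\sum_j\frac{r_j}{|\omega-e_j|^2}\Big),\qquad
q(\omega)=2\operatorname{Re}\omega-b+\sum_j\frac{r_je_j}{|\omega-e_j|^2}.\tag{A1}
$$

On each upper semicircle $|\omega|=\varrho$, the function $q$ has a strictly positive derivative with respect to $\operatorname{Re}\omega$. Let $\zeta(\varrho)$ be its zero. If there is none, take the endpoint where $|q|$ is smaller.

This defines a continuous, piecewise analytic path from $0$ to infinity. It avoids the levels $e_j$, where $\omega q\to+\infty$. Along it, $\zeta q(\zeta)$ is real and non-positive. Hence $\lambda=-Z(\zeta)$ is real, and

$$
\lambda\ge|\zeta|^2\Big(1+\sum_j\frac{r_j}{|\zeta-e_j|^2}\Big).\tag{A2}
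$$

We check that $\lambda$ increases with $\varrho$. On real pieces of the path, $\zeta Z'(\zeta)=\zeta q(\zeta)\le0$, with finitely many zeros. On non-real pieces, $\operatorname{Re}(\zeta Z')$ is the angular derivative of $\operatorname{Im}Z=q\operatorname{Im}\omega$, which is negative. The relation $d\ln\varrho=-\operatorname{Re}[1/(\zeta Z')]\,d\lambda$ then gives the claim. Thus $\lambda\in[0,\infty)$ parametrizes the path.

For $e_j>0$, Eq. (5) and the residue theorem give

$$
h_j=\frac1\pi\operatorname{Im}\int_0^{i\infty}\frac{d\omega}{[Z(\omega)-V^2](\omega-e_j)}.
$$

The integrand is holomorphic in the upper half-plane, regular along the path, and $O(|\omega|^{-3})$ at infinity. Deforming the contour onto the path and integrating by parts yields

$$
h_j=\frac1\pi\int_0^\infty\frac{\vartheta_j(\lambda)\,d\lambda}{(V^2+\lambda)^2},\qquad \vartheta_j=\pi-\arg(\zeta-e_j)\in[0,\pi].\tag{A3}
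$$

The angle $\vartheta_j$ does not depend on $V$. Split the integral at $\lambda=R^2/9$, writing $h_j=h_j^{<}+h_j^{>}$. Note that $\mathcal N\ge\|h\|$, by Eq. (9) and $h_1\ge h_2\ge h_3$.

For $\lambda\le R^2/9$, Eq. (A2) gives $|\zeta|/(|\zeta|+e_3)\le1/3$, so $|\zeta|\le e_3/2$. For $j\ge3$ we then have

$$
e_j\vartheta_j=\operatorname{Im}\zeta\int_0^1\frac{ds}{|1-s\zeta/e_j|^2}\in\Big[\tfrac23\operatorname{Im}\zeta,\ 2\operatorname{Im}\zeta\Big].
$$

Hence $\frac23Ja_j\le h_j^{<}\le2Ja_j$ for some $J\ge0$ independent of $j$. It follows that $\mathcal N\ge\frac23J\|a\|$, and so $h_j^{<}/\mathcal N\le3a_j/\|a\|$.

For $\lambda\ge R^2/9$, we have $V'^2+\lambda\le2(V^2+\lambda)$, so $h_j^{>}\le4h_j'$. Also $h_j'\le h_j$, so $\mathcal N\ge\|h'\|$. Adding the two contributions proves Eq. (20). ∎

## Appendix B: Proof of Lemma 3

We use three published results. The Gaussian $\beta$ ensemble is normalized with the one-body weight $\exp(-\beta x^2/4)$.

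1. Let $\nu$ be the number of its $M$ eigenvalues in an interval $I$, possibly infinite, and let $\bar\nu$ be the semicircle prediction. Then $\mathbb E(\nu-\bar\nu)^2\le C_\beta\ln[2+\min(\sqrt M|I|,M)]$ [12, Theorem 7].
2. Superpose independent GOE spectra of sizes $M$ and $M+1$, and keep the even-numbered points. The result is distributed as the $\beta=2$ spectrum of size $M$ [13].
3. For $\beta=2$, the number of eigenvalues in an interval is distributed as a sum of independent Bernoulli variables [14].

Take $I=\pm(0,t]$. Let $\nu,\nu',\nu''$ be the counts for the two GOE spectra and for the $\beta=2$ spectrum. Then $|\nu+\nu'-2\nu''|\le1$. Jensen's inequality and the Bernoulli representation give

$$
\mathbb E\exp[\pm(\nu-\mathbb E\nu)]\le\mathbb E\exp[2\pm2(\nu''-\mathbb E\nu'')]\le\exp(2+C\operatorname{Var}\nu'').
$$

The first result bounds both $\operatorname{Var}\nu''$ and $|\mathbb E\nu-\bar\nu|$. Therefore

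$$
\mathbb E\exp|\nu_\pm(t)-\bar\nu(t)|\le(2+\bar\nu(t))^C.
$$

Multiply by $(2+\bar\nu)^{-K}$ with $K=C+2$. Sum over the points $t<2\sqrt M$ where $\bar\nu(t)$ is an integer, and over $t=\infty$. The sum is bounded independently of $M$. Between consecutive points, $\nu_\pm$ is monotone and $\bar\nu$ changes by at most one. This proves $\mathbb E\exp D\le C$. ∎
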